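# THE COST OF WEIGHT TYING IN APPROXIMATION BY FLOWS: KNOTTED RAYS OF THE EIKONAL EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recently proposed architecture approximates solutions of the eikonal equation by integrating the cost along the flow of one static vector field. All layers of the corresponding residual network share their weights. This restriction looks harmless, since the optimal direction field is itself static. We ask whether it is, and answer the question for uniform approximation in finely oscillating periodic media. With untied weights, the best error tends to zero with the period, for every medium in every dimension. With tied weights, the same holds for every medium if and only if the dimension is not three. In dimension three we construct a smooth medium with knotted rays in which the error of tied flows stays above a positive constant, whatever the width, depth and Lipschitz constant of the network. The obstruction disappears if the contrast of the medium is below two, or if one hidden channel is added.

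## 1 INTRODUCTION

A deep residual network can be idealized as the flow of a vector field, with time in the role of depth (E, 2017; Haber and Ruthotto, 2017). A time-dependent field gives each layer its own weights. A static field ties the weights across layers.

The paper *Rate of approximation by flows: a case study on the eikonal equation*, cited below as RAF, uses a tied flow to approximate the solution of

$$|\nabla u|=f\ \text{ in }\mathbb R^d\setminus\{0\},\qquad u(0)=0. \tag{1}$$

Its network moves the input along a unit vector field towards the source and outputs the integral of $f$ along the way. For strong solutions, RAF bounds the error by approximating the optimal field $-\nabla u/|\nabla u|$. It attributes the time invariance of the architecture to the structure of the equation, and notes that the static representation survives for weak solutions, with a discontinuous field.

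This suggests a question: **is anything lost by tying the weights?** Dynamic programming suggests not, because the best direction depends only on the current position. But a network produces a continuous field, and its trajectories must fit together without crossing.

We study the question for costs $f(nx)$ with $f$ periodic and $n$ large, the standard model of a highly heterogeneous medium. The discontinuities of the optimal field may then occur in every cell. Errors confined to a bounded number of cells vanish as $n\to\infty$, so the limit shows whether the architecture has a defect that accumulates.

Our contributions are as follows:

- We prove that untied flows approximate the viscosity solutions uniformly, with error tending to zero, for every continuous periodic cost in every dimension $d\ge2$.
- We prove the same for tied flows when $d\neq3$, and when $d=3$ and $\max f<2\min f$.
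- We construct a smooth periodic cost in $\mathbb R^3$ for which the error of all tied flows is bounded below independently of $n$.

## 2 RELATED WORK

**Autonomous and non-autonomous flows** Cheng et al. (2026) characterize the depth that time-dependent flows need to approximate a diffeomorphism. Static fields generate few diffeomorphisms (Palis, 1974), and Rouhvarzi and Kratsios (2025) show that single autonomous neural flows are nowhere dense on the cube for $d\ge2$. Liu et al. (2026) and Álvarez-López et al. (2026) discuss further obstructions, and Dupont et al. (2019) introduced hidden channels to avoid topological ones. These results concern a prescribed input-output map of the flow. Here only a scalar integral is prescribed, and the exact solution is already represented by a static field.

**Static and time-varying feedback** Some underactuated systems can be stabilized by continuous time-varying feedback but not by continuous static feedback (Brockett, 1983; Coron, 1992). Our system can move in every direction, so stabilization is trivial and the gap is one of cost. Discontinuous static feedback can be nearly optimal (Ancona and Bressan, 2007). Performance guarantees for approximate feedback are usually derived by approximating the value function together with its gradient (Jones and Peet, 2020; Kunisch and Walter, 2023), or the optimal field, as in RAF. Our constructions approximate neither.

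**Periodic metrics and knots** The limit of the solutions is described by homogenization (Lions et al., 1987; Burago, 1992). Media with thin cheap fibres go back to Hedlund (1932). The ball with a knotted hole is due to Furch (1924), and Bing (1964) used knots to obstruct collapsibility, a combinatorial relative of our lower bound. Our low-contrast result rests on the principle, due to Gromov, that curves of small distortion are unknotted (see Denne and Sullivan, 2009). We prove the periodic version that we need. We know of no earlier use of knots to separate static from time-varying feedback.

## 3 APPROXIMATION RESULTS

### 3.1 TARGET SPACE

Let $d\geq 2$, and let $f:\mathbb R^d\to[a,b]$ be continuous and $\mathbb Z^d$-periodic, with $a>0$. The cost of a curve is $\int f(\gamma)|\dot\gamma|\,dt$. Let $\operatorname{dist}_f(x,y)$ be the least cost of a curve from $x$ to $y$. The viscosity solution of (1) is $\operatorname{dist}_f(\cdot,0)$. Our targets are

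$$u_n=\operatorname{dist}_{f_n}(\cdot,0),\qquad f_n(x)=f(nx),\qquad n=1,2,\dots,$$

on the closed unit ball $B$. The contrast $b/a$, which governs the depth in RAF, does not depend on $n$.

### 3.2 HYPOTHESIS SPACES

Fix a depth $T>0$, a stopping radius $\varepsilon>0$, and a continuous field $W(t,x)$ that is locally Lipschitz in $x$. For $x\in B$, solve

$$\dot z=\frac{W(t,z)}{|W(t,z)|},\qquad z(0)=x,$$

and let $\tau(x)\in[0,\infty]$ be the first time at which $|z|\le\varepsilon$. The output is

$$\Gamma(x)=\int_0^{\min\{T,\tau(x)\}}f_n(z(t))\,dt. \tag{2}$$

We require only that, for $x\in B$ with $|x|>\varepsilon$, the trajectory meets no zero of $W$ up to time $\min\{T,\tau(x)\}$. In particular $W$ may vanish inside the stopping ball, as any field pointing into that ball must. Define

$$E_{\rm untied}(f_n)=\inf_{W,T,\varepsilon}\ \sup_{x\in B}|\Gamma(x)-u_n(x)|,$$

and define $E_{\rm tied}(f_n)$ in the same way with $W$ independent of $t$. The tied class contains every hypothesis space $\mathcal H^u_T(\mathcal W,\varepsilon)$ of RAF. The field, the depth and the stopping radius may all depend on $n$.

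### 3.3 MAIN RESULT AND ITS CONSEQUENCES

**Theorem 3.1.**

*(i) For every $d\ge 2$ and every $f$ as above, $E_{\rm untied}(f_n)\to0$.*

*(ii) If $d\ne3$, or if $b<2a$, then $E_{\rm tied}(f_n)\to0$.*

*(iii) There are $\kappa>1$ and a smooth periodic $f:\mathbb R^3\to[1,\kappa]$ such that*

$$E_{\rm tied}(f_n)\ge \frac1{800\,\kappa^3}\qquad\text{for all large }n.$$

*In (i) and (ii) the fields can be taken smooth, every trajectory from $B$ reaches the stopping ball, and any fixed depth $T>b/a$ suffices.*

*Proof idea.* In each rational direction there is a periodic curve of almost minimal cost. We squeeze the trajectories onto its translates. By continuity some trajectories are left in between, but they can take turns, so that each one spends only a small fraction of its time there. An untied flow can then translate all of space along the curve. A tied flow needs a periodic change of coordinates that straightens the curve. This exists for $d=2$ because loops can be erased, for $d\ge4$ because curves cannot knot, and at low contrast because minimizers are too straight to knot. Different directions are patched together on a larger scale.

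For (iii), every cheap route passes through trefoil-shaped tunnels. If a trajectory of a static field threads a tunnel, the flow must carry the surrounding wall downstream without crossing that trajectory. The fundamental group of the wall makes this impossible. The trajectory must therefore leave the tunnels in every layer, and it pays $c/n$ in each of order $n$ layers. Full proofs are in Appendices A and B. □

The theorem shows that the gap closes when the weights are untied. It also closes when the state is enlarged.

**Corollary 3.2.** *For every continuous positive periodic $f$ on $\mathbb R^3$, tied flows in $\mathbb R^4$ started at $(x,0)$ approximate $u_n(x)$ uniformly on $B$, with error tending to zero.*

*Proof.* Apply (ii) to $\tilde f(x,x_4)=f(x)$. Projection to $\mathbb R^3$ does not increase cost, so $\tilde u_n(x,0)=u_n(x)$. □

Both sides of the theorem are stable. The trajectories constructed for (i) and (ii) enter the interior of the stopping ball. By Gronwall's inequality, the same conclusions hold for any family of Lipschitz networks that is dense in the continuous fields on compact sets. In (iii), replacing $f$ by $g$ with $|g-f|\le\eta f$ changes every output and every distance by a factor in $[1-\eta,1+\eta]$. Tied flows therefore fail on a $C^0$-open set of periodic costs, which includes trigonometric polynomials.

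## 4 LIMITATIONS AND FUTURE WORK

The lower bound concerns the uniform norm and continuous time. We make no such claim for the $L^1$ norm used in RAF, or for Euler schemes with a fixed step, whose iterates can jump across one another's paths. The positive results give no rate in $n$ and no bound on width. In dimension three, the infimum of the contrasts at which tied flows fail lies in $[2,\infty)$, and we do not know its value. It would also be interesting to know whether the failure is typical of random media of high contrast.

# A PROPERTIES OF PERIODIC MEDIA

## A.1 THE STABLE NORM

The limit $\|x\|=\lim_{t\to\infty}\operatorname{dist}_f(0,tx)/t$ exists and is a norm, called the stable norm (see Burago, 1992). It satisfies $a|x|\le\|x\|\le b|x|$. Since the distances are equi-Lipschitz and periodic,

$$\operatorname{dist}_{f_n}(x,y)\to\|x-y\|\quad\text{uniformly on bounded sets.} \tag{3}$$

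Concatenating translates of a curve gives

$$\operatorname{dist}_f(x,x+w)\ge\|w\|\qquad(x\in\mathbb R^d,\ w\in\mathbb Z^d). \tag{4}$$

## A.2 PERIODIC CURVES OF ALMOST MINIMAL COST

Consider a smooth curve with $k(t+\lambda)=k(t)+w$, where $w\in\mathbb Z^d\setminus\{0\}$, and put $v=w/\lambda$. We call $k$ *straightenable* if there are a basis $w,w_2,\dots,w_d$ of $\mathbb R^d$ consisting of integer vectors, and a smooth family of diffeomorphisms $(\Phi_\theta)_{\theta\in[0,1]}$ commuting with translation by these vectors, such that $\Phi_0=\mathrm{id}$ and $\Phi_1(tv)=k(t)$.

**Proposition A.1.** *Let $q\in\mathbb Q^d\setminus\{0\}$ and $\eta>0$. There is a smooth curve with $k(t+\lambda)=k(t)+w$, where $w\in\mathbb Z^d$ is a positive multiple of $q$, such that*

$$|\dot k|\le1,\qquad \int_0^\lambda f(k)\,dt<(1+\eta)\|w\|. \tag{5}$$

*If $d\ne3$ or $b<2a$, then $k$ can be chosen straightenable.*

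*Proof.* For a large multiple $w\in\mathbb Z^d$ of $q$ we have $\operatorname{dist}_f(0,w)<(1+\eta)\|w\|$. So the cylinder $M=\mathbb R^d/\mathbb Zw$ contains a smooth immersed loop in the class of $w$ with cost below $(1+\eta)\|w\|$. Its lift, parametrized by arclength, satisfies (5).

For straightenability it is enough that the loop be smoothly isotopic in $M$ to the straight circle $\mathbb Rw/\mathbb Zw$. Indeed, such an isotopy extends to a compactly supported isotopy of $M$ (Hirsch, 1976, Chapter 8). Choose $w_2,\dots,w_d$ so long that the translates of its support by the lattice they generate are disjoint. Repeat the isotopy on each translate and lift it to $\mathbb R^d$. After translating $k$ by a multiple of $w$, this gives $\Phi_\theta$.

*Case $d\ge4$.* A small perturbation makes the loop embedded. Homotopic embeddings of a circle in a manifold of dimension at least four are isotopic (Whitney, 1936).

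*Case $d=2$.* Perturb the loop so that its only self-intersections are finitely many transverse double points. Cutting at one of them gives two loops with fewer double points, and at least one is not contractible. Repeating this gives a simple noncontractible loop of no greater cost. Round its corners. With the right orientation, a simple noncontractible loop in a two-dimensional cylinder is isotopic to the straight circle (Epstein, 1966).

*Case $b<2a$.* We may assume $\eta$ so small that $\alpha:=a/b-2\eta>1/2$. By periodicity and the Arzelà–Ascoli theorem there is a loop of least cost in the class of $w$. Let $\gamma$ be its lift, parametrized by arclength, with period $\lambda$. We claim that

$$|\gamma(t+l)-\gamma(t)|\ge\alpha l\qquad(t\in\mathbb R,\ l>0). \tag{6}$$

Write $c$ for the left side. If $l\le\lambda$, the arc minimizes cost between its endpoints, so $al\le bc$. If $l>\lambda$, put $j=\lceil l/\lambda\rceil\le2l/\lambda$. In $\gamma|_{[t,t+j\lambda]}$ replace the initial arc of length $l$ by its chord. By (4),

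$$j\|w\|\le j(1+\eta)\|w\|-al+bc.$$

Since $\|w\|\le b\lambda$, this gives $al\le bc+2\eta bl$, which proves (6).

For $0<\beta\le\lambda$ let $\gamma_\beta(t)=\beta^{-1}\int_0^\beta\gamma(t+s)\,ds$. This curve is $C^1$, and $\alpha\le|\dot\gamma_\beta|\le1$ by (6). It is also injective. For $r>0$, put $l=r+\beta$ and $m=\min\{r,\beta\}\le l/2$. Then

$$\beta\big(\gamma_\beta(t+r)-\gamma_\beta(t)\big)=\int_0^m\big(\gamma(t+l-s)-\gamma(t+s)\big)\,ds.$$

The integrand is within $2s$ of $\gamma(t+l)-\gamma(t)$. So the integral has norm at least $m\alpha l-m^2>0$.

Thus every $\gamma_\beta$ defines an embedded loop in $M$. The curve $\gamma_\lambda$ is a straight line with velocity $v$, and $\gamma_{\beta_0}$ satisfies (5) for small $\beta_0$. Convolve all $\gamma_\beta$, $\beta_0\le\beta\le\lambda$, with one narrow smooth probability kernel. This family is compact in $C^1$ and embeddings form an open set, so we obtain a smooth isotopy from a loop satisfying (5) to a translate of the straight circle. □

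# B PROPOSITIONS AND PROOFS

## B.1 MAKING EVERY TRAJECTORY CHEAP IN ONE DIRECTION

For $0<\delta<1/4$ fix a smooth staircase $p_\delta:\mathbb R\to\mathbb R$ with

$$p_\delta'>0,\quad p_\delta(0)=0,\quad p_\delta(s+1)=p_\delta(s)+1,\quad |p_\delta(s)|\le\delta\ \text{ for }|s|\le\tfrac12-\delta.$$

Then $|p_\delta(s)-s|\le1$. Let $P_\delta$ apply $p_\delta$ to each coordinate of a vector. Write $\mathbf 1=(1,\dots,1)$ and $\zeta_L(t)=\sin(2\pi t/L)$.

**Lemma B.1.** *Let $G(t,y)$ be bounded, uniformly continuous on $\mathbb R\times\mathbb R^m$, and $\mathbb Z^m$-periodic in $y$. As $\delta\to0$,*

$$\frac1L\int_{t_0}^{t_0+L}\big|G\big(t,P_\delta(y+\zeta_L(t)\mathbf 1)\big)-G(t,0)\big|\,dt\to0,$$

*uniformly in $y$, $t_0$ and $L$.*

*Proof.* The number $p_\delta(y_j+\zeta_L(t))$ is within $\delta$ of an integer unless $\zeta_L(t)$ lies in one of at most three intervals of length $2\delta$. This happens during a fraction $O(\sqrt\delta)$ of a period. Use boundedness when it happens for some $j$, and uniform continuity at all other times. □

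A *corrector* is a smooth map $\Psi_\theta(t,x)$ on $[0,1]\times\mathbb R\times\mathbb R^d$ with $\Psi_0(t,x)=x$, such that $\Psi_\theta(t,x)-x$, its first and second derivatives, and $(D_x\Psi_\theta)^{-1}$ are bounded. Its *tracks* with velocity $v$ are the curves $Z(t)=\Psi_1(t_0+t,x+tv)$, for arbitrary $t_0$ and $x$.

**Proposition B.2.** *Let $q\in\mathbb Q^d\setminus\{0\}$ and $\eta>0$. There are a positive multiple $v$ of $q$ with $|v|\le1$, a number $L>0$, and a corrector with the following property.*

**(U)** *We have $|\partial_t\Psi_\theta+D_x\Psi_\theta\,v|\le1+\eta$ everywhere, and every track satisfies $\int_0^Lf(Z)\,dt\le(1+\eta)\|v\|L$.*

*If $d\ne3$ or $b<2a$, one can instead arrange the following.*

**(T)** *The corrector is independent of $t$, and every track satisfies $\int_0^Lf(Z)|\dot Z|\,dt\le(1+\eta)\|v\|L$.*

*Proof.* Take $k$ from Proposition A.1 with $\eta/2$ in place of $\eta$. Let $v=w/\lambda$, and let $L$ be a multiple of $\lambda$. The integral of $f(k)$ over any interval of length $L$ is at most $(1+\eta/2)\|v\|L$.

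For (U), put

$$\Psi_\theta(t,x)=(1-\theta)x+\theta\big[P_\delta(x-tv+\zeta_L(t)\mathbf 1)+k(t)\big].$$

This is a corrector: $k(t)-tv$ and $P_\delta(y)-y$ are periodic, and $D_x\Psi_\theta$ is diagonal with entries bounded below by a positive number. Lemma B.1 with $G(t,y)=f(y+k(t))$ gives the bound on tracks for small $\delta$, whatever $L$ is. Moreover

$$\partial_t\Psi_\theta+D_x\Psi_\theta\,v=(1-\theta)v+\theta\dot k+\theta\,\dot\zeta_L\,DP_\delta\mathbf 1.$$

This has norm at most $1+\eta$ once $L$ is large.

For (T), take $k$ straightenable. Write $x=sv+\sum_{j\ge2}y_jw_j$ and define

$$S(x)=sv+\sum_{j\ge2}p_\delta\big(y_j+\zeta_L(s)\big)w_j,\qquad \Psi_\theta=\Phi_\theta\circ\big((1-\theta)\,\mathrm{id}+\theta S\big).$$

In the coordinates $(s,y)$ the inner map has a bounded triangular derivative whose diagonal is bounded below by a positive number. So $\Psi$ is a corrector. Put

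$$G(s,y)=f(\Phi_1(x))\,|D\Phi_1(x)v|,\qquad x=sv+\sum_{j\ge2}y_jw_j.$$

This function satisfies the hypotheses of Lemma B.1, and $G(s,0)=f(k(s))|\dot k(s)|\le f(k(s))$. Along a track, $y$ is constant and $s$ has unit speed. Each $p_\delta(y_j+\zeta_L(s))$ has total variation $4$ over a period. Hence the cost of the track is at most

$$\int_{s_0}^{s_0+L}G\big(s,P_\delta(y+\zeta_L(s)\mathbf 1)\big)\,ds+4b\,\sup|D\Phi_1|\sum_{j\ge2}|w_j|.$$

The last term is independent of $\delta$ and $L$. Take $\delta$ small and $L$ large. □

## B.2 PROOF OF THEOREM 3.1 (i) AND (ii)

Fix $\eta\in(0,1)$ and set $\varepsilon=\eta$. We choose, in this order, a mesh $h$, finitely many correctors, a small $\sigma$, and a large $n$. Implied constants may depend on $\eta$, $h$ and the correctors. They depend on $\sigma$ only where indicated.

**Step 1: a macroscopic field with finitely many directions.** Let $T_0=2\log(4/\eta)$. Choose a rational $h>0$ with $h\sqrt d\le\eta/4$ and $2bh\sqrt d\,T_0\le\eta$. For $0<\sigma<1/4$ put

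$$V_0(x)=-hP_{\sigma^2}(x/h).$$

This field vanishes only at $0$, and $|V_0(x)+x|\le h\sqrt d$.

Follow a trajectory of $V_0$ from the annulus $\eta/2\le|x|\le2$ until $|x|=\eta/2$. Each coordinate is monotone. Since $\frac d{dt}|x|\le-|x|/2$, the journey takes time at most $T_0$. By convexity of the stable norm, $\frac d{dt}\|x\|\le-\|x\|+bh\sqrt d$ almost everywhere. Also $\|\dot x\|\le\|x\|+bh\sqrt d$. Therefore

$$\int\|\dot x\|\,dt\le\|x(0)\|+\eta. \tag{7}$$

Let $Q=\{q\in h\mathbb Z^d:0<|q|\le3\}$ and $O_q=\{x:|V_0(x)-q|_\infty\le\sigma h\}$. Each $O_q$ is a compact box, so the trajectory lies in it during a single interval of time, possibly empty.

On the annulus we have $h\sqrt d\le|V_0|\le2+h\sqrt d$. So at a point of the annulus outside all the boxes, some coordinate $s=x_i/h$ has $p_{\sigma^2}(s)$ at distance more than $\sigma$ from $\mathbb Z$. This $s$ is within $\sigma^2$ of a half-integer, and $|\dot s|>\sigma$. By monotonicity, the total time spent outside the boxes is $O(\sigma)$.

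**Step 2: patching the correctors.** For each $q\in Q$ take $v_q,L_q,\Psi^q$ from Proposition B.2. Use (U) to prove (i) and (T) to prove (ii). These choices do not depend on $\sigma$.

Choose a smooth $\mu:\mathbb R^d\to(0,\infty)$ with $\mu(\xi)|\xi|\le1$ and $\mu(q)q=v_q$ for $q\in Q$. For example, interpolate between $|v_q|/|\xi|$ near $q$ and $(1+|\xi|^2)^{-1/2}$ elsewhere. Put $V=\mu(V_0)V_0$. Its trajectories are reparametrizations of those of $V_0$. So (7) still holds, the journey takes time $O(1)$, and the time outside the boxes is $O(\sigma)$.

Choose smooth cutoffs $\theta_q:\mathbb R^d\to[0,1]$ that equal $1$ on $O_q$ and are supported in $\{|V_0-q|_\infty<2\sigma h\}$. Their supports are compact, disjoint, and avoid $0$. On the support of $\theta_q$ we have $V=v_q+O(\sigma)$. Define

$$F_n(t,x)=x+\frac1n\sum_{q\in Q}\Big[\Psi^q_{\theta_q(x)}(nt,nx)-nx\Big].$$

Then $F_n(t,x)=x+O(1/n)$. On the support of $\theta_q$,

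$$\partial_tF_n=\partial_t\Psi^q_{\theta_q(x)}(nt,nx),\qquad D_xF_n=D_x\Psi^q_{\theta_q(x)}(nt,nx)+O_\sigma(1/n). \tag{8}$$

For large $n$, the map $F_n(t,\cdot)$ is thus a local diffeomorphism that equals the identity outside a compact set. It is proper, hence a covering of $\mathbb R^d$, hence a diffeomorphism.

If $\dot x=V(x)$, then $z(t)=F_n(t,x(t))$ solves $\dot z=Y_n(t,z)$, where

$$Y_n(t,\cdot)=(\partial_tF_n+D_xF_n\,V)\circ F_n(t,\cdot)^{-1}.$$

By (8), $|Y_n|=O(1)$ once $n$ is large in terms of $\sigma$.

**Step 3: the cost.** Let $z(0)\in B$ with $|z(0)|>\eta$. For large $n$, $x(0)$ lies in the annulus. Let $t_*$ be the time at which $|x|=\eta/2$, so that $|z(t_*)|\le2\eta/3$. Define

$$C=\int_0^{t_*}f_n(z)\,dt\ \text{ in case (U)},\qquad C=\int_0^{t_*}f_n(z)|\dot z|\,dt\ \text{ in case (T)}.$$

The time that $x$ spends outside the boxes contributes $O(\sigma)$. Cut the time it spends in $O_q$ into blocks of length $L_q/n$. The leftover pieces contribute $O(1/n)$ in total.

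On a block starting at $t_1$, the rescaled curve is

$$s\mapsto nz(t_1+s/n)=\Psi_1^q\big(nt_1+s,\ nx(t_1+s/n)\big),\qquad 0\le s\le L_q.$$

Since $\dot x=v_q+O(\sigma)$, it is within $O(\sigma)$ of a track in the $C^1$ norm. By Proposition B.2 and the uniform continuity of $f$, the block contributes at most $\big((1+\eta)\|v_q\|+o(1)\big)L_q/n$. Here $o(1)\to0$ as $\sigma\to0$, uniformly in $n$ and in the block.

Sum over the blocks and use (7). For small $\sigma$ and then all large $n$,

$$C\le(1+\eta)\big(\|z(0)\|+\eta\big)+\eta\le\|z(0)\|+(b+3)\eta. \tag{9}$$

**Step 4: unit speed.** In case (T), the field $Y_n$ is static and vanishes only at $0$. Take $W=Y_n$. Normalization only reparametrizes the trajectories. So for large $T$ they all reach the stopping ball, and $\Gamma\le C$.

In case (U), (8) and $|V|\le1$ give $|Y_n|\le1+2\eta$ for small $\sigma$ and large $n$. Slow the flow down by the factor $1+3\eta$. This gives a smooth field $Y$ with $\sup|Y|<1$, and multiplies $C$ by $1+3\eta$.

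We realize $Y$ as an average of unit fields, by the usual relaxation argument. For $|\xi|<1$ put $R=(1-\sum_{j\ge3}\xi_j^2)^{1/2}$ and $c=(\xi_1+i\xi_2)/R$, so that $|c|<1$. Define

$$U(s,\xi)=\Big(R\,\frac{e^{is}+c}{1+\bar c\,e^{is}},\ \xi_3,\dots,\xi_d\Big)\in\mathbb C\times\mathbb R^{d-2}.$$

This is a smooth unit vector. Its mean over $s$ is $\xi$, by the mean value property of holomorphic functions. Take $W(t,z)=U(\omega t,Y(t,z))$.

The primitive in $s$ of $U(s,\xi)-\xi$ is smooth and periodic. Integration by parts and Gronwall's inequality therefore show that, as $\omega\to\infty$ with $n$ fixed, the trajectories of $W$ converge to those of $Y$. The convergence is uniform over $B$ and bounded time intervals. For large $\omega$ and $T$, all trajectories reach the stopping ball, and $\Gamma\le(1+3\eta)C+\eta$.

**Step 5: conclusion.** In both cases $\Gamma(x)$ is the cost of a curve from $x$ to the stopping ball, so $\Gamma\ge u_n-b\eta$. Together with (3) and (9), this gives $\sup_B|\Gamma-u_n|\le K\eta$ for large $n$, where $K$ depends only on $b$. The arrival time is at most $\Gamma/a\le(b+K\eta)/a$. Since $\eta$ is arbitrary, (i), (ii) and the statement about depth follow. □

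## B.3 A THREADED KNOT EXTERIOR CANNOT BE DISPLACED

Take a solid cylinder and remove an open tunnel that joins its two ends and is tied in a trefoil. The resulting compact manifold $X$ is the exterior of the trefoil knot. We use the following standard facts (Rolfsen, 1976):

- The boundary $\partial X$ is a torus.
- The group $H_1(X)\cong\mathbb Z$ is generated by a meridian in $\partial X$, namely the rim of a mouth of the tunnel.
- We have $\pi_1(X)=\langle g,h\mid ghg=hgh\rangle$. Hence $g\mapsto(12)$, $h\mapsto(23)$ defines a surjection $\chi:\pi_1(X)\to S_3$.

**Lemma B.3.** *Let $\hat\gamma$ be a closed curve in $\mathbb R^3\setminus X$ that has odd linking number with a meridian of $X$. Then the inclusion of $X$ is not homotopic, within $\mathbb R^3\setminus\hat\gamma$, to a map whose image is disjoint from $X$.*

*Proof.* Let $A$ be the component of $\mathbb R^3\setminus\hat\gamma$ that contains $X$, and let $A'=A\setminus\operatorname{int}X$. The set $A'$ is path connected because $A$ and $\partial X$ are. Choose the base point on $\partial X$. Let $\operatorname{lk}:\pi_1(A)\to\mathbb Z/2$ be the linking number with $\hat\gamma$.

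On $\pi_1(X)$, both $\operatorname{lk}$ and the parity of $\chi$ are nonzero homomorphisms to $\mathbb Z/2$. They agree, since $H_1(X)\cong\mathbb Z$. In particular $\chi$ sends the meridian to a transposition $\mathfrak t$. The group $\pi_1(\partial X)$ is abelian, so its image lies in the centralizer $\{1,\mathfrak t\}$. Hence $\chi=\mathfrak t^{\operatorname{lk}}$ on $\pi_1(\partial X)$.

By van Kampen's theorem, $\chi$ on $\pi_1(X)$ and $\mathfrak t^{\operatorname{lk}}$ on $\pi_1(A')$ combine to a homomorphism $\pi_1(A)\to S_3$. A homotopy of $X$ into $A'$ would conjugate the image of $\pi_1(X)$, which is $S_3$, into $\{1,\mathfrak t\}$. This is impossible. □

## B.4 PROOF OF THEOREM 3.1 (iii)

**The medium.** Let $D\subset\mathbb R^2$ be the closed disc of radius $1/8$ about $(1/4,1/4)$. In the cylinder $[0,1]\times D$ take a smooth embedded arc that joins the centres of the two ends, otherwise lies in the interior, follows the axis near its endpoints, and is tied in a trefoil. Let $\ell\ge1$ be its length.

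Put $J(x)=(x_1,-x_2,-x_3)$. Let $\mathcal K$ be the union of the integer translates of the arc and of its image under $J$. Fix $\rho\in(0,1/8)$ so small that the closed $\rho$-neighbourhood of $\mathcal K$ is tubular, avoids the sides of the cylinders, and meets each plane $x_1\in\mathbb Z$ in round discs. Removing the open $\rho$-neighbourhood from any of the cylinders leaves a copy of $X$.

Set $\kappa=12\ell/\rho$. Choose a smooth periodic $f:\mathbb R^3\to[1,\kappa]$ with

$$f=1\ \text{ on }\mathcal K,\qquad f=\kappa\ \text{ at distance at least }\rho/2\text{ from }\mathcal K,\qquad f\circ J=f.$$

Let $\nu=\|e_1\|$. Following a fibre shows that $1\le\nu\le\ell$. By symmetry and convexity,

$$\|x\|\ge\big\|\tfrac12(x+Jx)\big\|=\nu|x_1|. \tag{10}$$

Put $r=1/(80\kappa^2)$ and $E=r/(10\kappa)=1/(800\kappa^3)$. Let $n\ge4/E$ be so large that the error in (3) is at most $E$ on $B\times B$. Suppose, for a contradiction, that a tied flow satisfies $|\Gamma-u_n|\le E$ on $B$.

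**Step 1: trajectories near the source arrive.** At a point with $|x|=\min\{\varepsilon,1\}$ we have $\Gamma=0$ and $u_n\ge|x|$. Hence $\varepsilon\le E$. Also $\kappa T\ge\Gamma(e_1)\ge1-E$, so $T\ge1/(2\kappa)$.

Let $\Omega=\{u_n\le1/(4\kappa)\}\subset B$. For $x\in\Omega$ we have $\Gamma(x)<T$. Since $f\ge1$, this forces $\tau(x)<T$. Write $\gamma_x$ for the trajectory up to time $\tau(x)$. Adding a segment to the origin gives a curve of cost at most

$$u_n(x)+2\kappa E<1. \tag{11}$$

In particular $\gamma_x\subset B$.

**Step 2: they almost never move backwards.** Put $\Delta(x)=u_n(x)-\nu x_1$. Let $x\in\Omega$, and let $y$ precede $y'$ on $\gamma_x$. By (3), (10) and (11),

$$u_n(x)+2\kappa E\ \ge\ \nu\big(|x_1-y_1|+|y_1-y_1'|+|y_1'|\big)-3E\ \ge\ \nu x_1+2\nu(y_1'-y_1)-3E.$$

Therefore

$$2\nu(y_1'-y_1)\le\Delta(x)+5\kappa E. \tag{12}$$

Let $x^*=10re_1$. Then $u_n(x^*)\le1/(8\kappa)$ and $\Delta(x^*)\le E$. Put $\gamma=\gamma_{x^*}$. For $y\in\gamma$, (11) gives

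$$u_n(y)\le u_n(x^*)+2\kappa E-\operatorname{dist}_{f_n}(x^*,y).$$

By (3) and (10), it follows that $\Delta(y)\le4\kappa E$.

Both $u_n$ and $\Delta$ are $2\kappa$-Lipschitz. So every $x$ within $2/n$ of $\gamma$ has $\Delta(x)\le5\kappa E$ and $u_n(x)\le1/(8\kappa)+3\kappa E$, and hence lies in $\Omega$. From (12) we conclude:

$$\text{if $x$ is within $2/n$ of $\gamma$, the first coordinate never rises by more than $r/2$ along $\gamma_x$.} \tag{13}$$

**Step 3: staying in the tunnels means threading one.** Consider a layer $\{j/n\le x_1\le(j+1)/n\}$, $j\in\mathbb Z$, contained in $\{5r\le x_1\le8r\}$. We claim that $\gamma$ has a point in this layer at distance at least $\rho/n$ from $\mathcal K/n$. Suppose not.

Both endpoints of $\gamma$ lie outside the compact convex set

$$H=\{|x|\le2,\ r\le x_1\le9r\}.$$

Join them by an arc outside $H$ to obtain a closed curve $\hat\gamma$.

Let $\Pi$ be the disc $\{x_1=j/n,\ |x|\le2\}$. Its boundary links $\hat\gamma$ once. Indeed, the closing arc misses $\Pi$, and $\gamma$ is homotopic within $B$, with fixed endpoints, to a segment that crosses $\Pi$ once.

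By assumption, $\hat\gamma$ meets $\Pi$ only inside finitely many tunnel mouths. These are disjoint open discs of radius $\rho/n$ that meet $B$. In $\Pi\setminus\hat\gamma$, the circle $\partial\Pi$ is homologous to the sum of their rims. So one of these rims has odd linking number with $\hat\gamma$.

This rim is a meridian of a scaled copy $X'$ of $X$ in the layer. Every point of $X'$ is within $2/n$ of $\gamma$. Since $X'$ lies in $H$ and outside the tunnels, it is disjoint from $\hat\gamma$.

**Step 4: the flow displaces the wall.** Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, with $\psi=0$ on $(-\infty,2r]$ and $\psi=1$ on $[3r,\infty)$. Move $X'$ for time $T$ by the flow of $\psi(z_1)W(z)/|W(z)|$. Each $x\in X'$ follows an initial part of $\gamma_x$ and never reaches $z_1=2r$. The flow is therefore defined on $[0,T]\times X'$, and it is continuous there.

By (13), this homotopy stays in $B\cap\{2r<z_1\le8.5r\}\subset H$. So it avoids the closing arc. Each point moves at unit speed until it reaches $z_1=3r$, which happens before time $T$. By (13) again, its final position has $z_1\le3.5r$. The final image is thus disjoint from $X'$.

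The homotopy also avoids $\gamma$, and this is where we use that the weights are tied. If $\gamma_x$ met $\gamma$, backward uniqueness for the static field would give $x\in\gamma$ or $x^*\in\gamma_x$. The first is false because $X'\cap\gamma=\emptyset$. The second is false because $x_1^*=10r>8.5r$.

This contradicts Lemma B.3, and proves the claim of Step 3.

**Step 5: the cost accumulates.** At least $3rn-2\ge2rn$ layers lie in $\{5r\le x_1\le8r\}$. In every second one, choose a point of $\gamma$ as in the claim. The balls of radius $\rho/(2n)$ about these points are disjoint, and $f_n=\kappa$ on them. The curve $\gamma$ has length at least $\rho/n$ in each. Hence

$$\Gamma(x^*)\ge rn\cdot\frac{\kappa\rho}{n}=12\ell r.$$

On the other hand,

$$\Gamma(x^*)\le u_n(x^*)+E\le10\nu r+2E<11\ell r.$$

This contradiction shows that $E_{\rm tied}(f_n)\ge E=1/(800\kappa^3)$ for all large $n$. □
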